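# When Inequality Constraints in Causal Models with Hidden Variables Are Complete up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to the inclusion–exclusion inequalities of Kang and Tian. For every semi-Markovian graph and every choice of sets to intervene on, we determine whether these inequalities, together with the standard equalities, imply all valid linear inequalities up to a factor independent of the number of states. We give a graphical criterion that is necessary and sufficient. When it fails, no system of constraints that can be optimized over in polynomial time has such a guarantee, unless P = NP. We also derive iterated instrumental inequalities in closed form, and prove a converse for them that applies to experimental and observational data.

## 1 Introduction

A causal Bayesian network predicts a distribution $P_t(v)$ for each intervention that holds a set $T$ of variables at values $t$. These distributions come from one set of mechanisms, so they are tied to each other, and data that break the ties refute the network. With hidden variables the ties include inequalities. An investigator whose data satisfy a list of such constraints needs to know how much the list may have missed.

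The first example in this literature was the instrumental inequality

$$\max_x\sum_y\max_z P(x,y\mid z)\le 1 \tag{1}$$

for the graph $Z\to X\to Y$ with a hidden parent of $X$ and $Y$ [Pearl, 1995]. Inclusion–exclusion inequalities for all semi-Markovian graphs were given in [Kang and Tian, 2006, Proposition 1], and a separation criterion producing related inequalities in [Evans, 2012]. For a fixed graph, the number of Kang–Tian inequalities is polynomial in the number of states. They are part of a complete characterization when the graph is left unspecified [Tian *et al.*, 2006]. For a given graph they are in general only necessary.

Complete descriptions are much larger. The instrumental model is treated in [Bonet, 2001, Kédagni and Mourifié, 2020, Song *et al.*, 2024], and it already needs exponentially many inequalities [Boushehrian *et al.*, 2026]. When each c-component has one hidden variable, all constraints can be found by facet enumeration over response functions [Sachs *et al.*, 2026]. That paper also gives path patterns, related to the ones used below, that force some nontrivial inequality to exist. For general graphs, the inflation hierarchy is complete in the limit [Navascués and Wolfe, 2020]. These results do not say for which graphs a system of polynomial size stays close to the complete one as the number of states grows.

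In this paper we answer that question for the Kang–Tian constraints (Theorem 1). For the set of all interventional distributions, the answer is as follows.

> The constraints imply every valid linear inequality, up to a factor depending only on the graph, if and only if every c-connected set has a member that is a child of all the observed parents of the set that lie outside it.

The theorem also covers any smaller collection of intervention sets. When its criterion fails, the defect is shared by every system that can be optimized over efficiently (Theorem 2). We then give closed-form inequalities on a single interventional distribution, with a converse (Theorem 3). For graphs with one hidden variable per c-component, we obtain a dichotomy for the distance to the model itself, which accounts for nonlinear constraints too (Theorem 4).

## 2 Causal Models and Linear Inequalities

Let $G$ be a directed acyclic graph with $n$ observed variables $V$ and with independent hidden variables $U$ that have no parents. Each $i\in V$ has a finite nonempty domain and a set $Pa(i)$ of observed parents. For $A\subseteq V$, let $Dm(A)$ be the set of configurations of $A$, and put

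$$Pa(A)=\bigcup_{i\in A}Pa(i),\qquad In(A)=Pa(A)\setminus A,\qquad \bar A=A\cup In(A).$$

Call two observed variables linked if they share a hidden parent. A nonempty set is *c-connected* if the links among its members connect it. The *c-components* of $A$ are its maximal c-connected subsets.

A *model* specifies the distributions of the hidden variables, whose numbers of states are unrestricted, and a mechanism $P(v_i\mid pa_i,u^i)$ for each $i$. The distribution of $A$ when all other observed variables are held fixed is

$$Q[A](v)=P_{v\setminus a}(a)=\sum_u P(u)\prod_{i\in A}P(v_i\mid pa_i,u^i). \tag{2}$$

The family $(Q[A])_{A\subseteq V}$ thus lists all interventional distributions.

A *deterministic model* is a tuple $f$ of functions $f_i:Dm(Pa(i))\to Dm(i)$. It has $Q_f[A](v)=1$ if $f_i(pa_i)=v_i$ for all $i\in A$, and $Q_f[A](v)=0$ otherwise. A *mixture* is a convex combination of the families $Q_f$. Every model gives a mixture: draw $u$, and then draw each value $f_i(pa_i)$ independently from $P(\cdot\mid pa_i,u^i)$. Hence a linear inequality holds for all models exactly when it holds for all mixtures.

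Fix a nonempty $S\subseteq V$. By adding multiples of the identities $\sum_{v_S}Q[S]=1$, any linear inequality on $Q[S]$ can be written as $\langle w,Q[S]\rangle\le\beta$, where $w\ge0$ is a function on $Dm(\bar S)$. The best constant is

$$\beta(w)=\max_f\,\langle w,Q_f[S]\rangle .$$

For a nonnegative function $q$ on $Dm(\bar S)$, the largest factor by which $q$ violates such an inequality is

$$\rho(q)=\max_{w\ge0,\ w\ne0}\frac{\langle w,q\rangle}{\beta(w)}=\min\{\lambda:\ q\le\lambda Q'[S]\text{ for some mixture }Q'\}. \tag{3}$$

The second equality is linear programming duality. A conditional distribution $q$ satisfies all valid linear inequalities exactly when $\rho(q)=1$.

## 3 Completeness of the Constraints on Interventional Distributions

We start from the known constraints. The first three are from [Tian and Pearl, 2002], and the fourth is Proposition 1 of [Kang and Tian, 2006].

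**Lemma 1** *The family $Q$ of every model satisfies the following.*

- (K1) *$Q[\emptyset]=1$, and $Q[A]$ depends only on $v_{\bar A}$.*
- (K2) *If $B\subseteq A$ and $A\setminus B$ contains no parent of $B$, then $\sum_{v_{A\setminus B}}Q[A]=Q[B]$.*
- (K3) *$Q[A]$ is the product of $Q[T]$ over the c-components $T$ of $A$.*
- (K4) *For every c-component $T$ of $V$ and every $A\subseteq T$,*

$$\sum_{B\subseteq T\setminus A}(-1)^{|B|}\,Q[A\cup B]\ge0. \tag{4}$$

Call a family of functions *admissible* if it satisfies (K1)–(K4). For a collection $\mathcal A$ of nonempty subsets of $V$, the *gap* $\gamma(\mathcal A)$ is the least $\lambda\in[1,\infty]$ with the following property. For every choice of domains, if an inequality

$$\sum_{S\in\mathcal A}\langle w_S,Q[S]\rangle\le\beta,\qquad w_S\ge0,$$

holds for all models, then it holds for all admissible families with $\beta$ replaced by $\lambda\beta$. For a single set, $\gamma(S)$ is the supremum of $\rho(Q[S])$ over all domains and admissible families. In a valid inequality each $\beta(w_S)$ is at most $\beta$, so

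$$\max_{S\in\mathcal A}\gamma(S)\le\gamma(\mathcal A)\le\sum_{S\in\mathcal A}\gamma(S). \tag{5}$$

For $B\subseteq A$, we map nonnegative functions on $Dm(\bar A)$ to functions on $Dm(\bar B)$ by

$$\Phi_{A,B}\,q=\max_{v_{In(A)\setminus\bar B}}\ \sum_{v_{A\setminus\bar B}}q. \tag{6}$$

This map is monotone, subadditive and positively homogeneous.

**Lemma 2** *If $Q$ is admissible or is a mixture, and $B\subseteq A$, then*

$$0\le Q[A]\le Q[B],\qquad \Phi_{A,B}\,Q[A]\le Q[B]. \tag{7}$$

**Proof:** Let $Q$ be admissible, and write $e(A)$ for the left side of (4). Möbius inversion gives $Q[B]=\sum_{B\subseteq A\subseteq T}e(A)$. This proves the first claim inside a c-component $T$. It extends to all sets because $Q[A]=\prod_TQ[A\cap T]$.

For the second claim put $A'=B\cup(A\setminus\bar B)$. Then $Q[A]\le Q[A']$, and summing $Q[A']$ over $v_{A\setminus\bar B}$ gives $Q[B]$ by (K2).

Finally, (7) amounts to a system of linear inequalities satisfied by each $Q_f$, so it holds for mixtures. ■

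### 3.1 Ranked Sets

Fix $S$. For $i\in S$, let $D_i$ be the largest set $D\subseteq S$ with $In(D)\subseteq Pa(i)$. It exists because $In(D\cup D')\subseteq In(D)\cup In(D')$, and it contains $i$. Write $k\preceq i$ if $k\in D_i$. Informally, once the mechanisms are known, the values of the parents of $i$ determine the value of $k$. The relation depends on $S$.

**Lemma 3** (i) *If $k\in D_i$, then $D_k\subseteq D_i$. Thus $\preceq$ is a preorder.*

(ii) *If $k\in S\setminus D_i$, there is a directed path, possibly a single vertex, that ends at a parent of $k$ and avoids $\bar D_i$. Its first vertex is in $V\setminus S$ and its other vertices are in $S$.*

**Proof:** (i) We have $In(D_k\cup D_i)\subseteq(Pa(k)\cup Pa(i))\setminus D_i\subseteq In(D_i)\subseteq Pa(i)$.

(ii) Every $k\in S\setminus D_i$ has an observed parent outside $\bar D_i$, since otherwise $k$ could be added to $D_i$. Move to this parent, and repeat for as long as the current vertex is in $S$. The process stops because $G$ is acyclic. ■

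A path from $V\setminus S$ can enter $D_i$ only from $In(D_i)$. So $k\preceq i$ exactly when every directed path from $V\setminus S$ to $k$ meets $Pa(i)$ before it reaches $k$.

**Definition 1** *The set $S$ is* ranked *if every c-connected $C\subseteq S$ has a greatest element, that is, a member $i$ with $C\subseteq D_i$. It is* totally ranked *if any two members of $S$ are comparable.*

A totally ranked set is ranked. The converse holds when the members of $S$ have a common hidden parent, because every pair is then c-connected.

Figure 1 tests whether $S$ is ranked in time polynomial in the size of $G$. To see that a positive answer is correct, note that a c-connected set stays inside one listed set until its first member is removed, and that member is greatest in it.

> **procedure Ranked**$(G,S)$
> **Step 1:** Compute each $D_i$ by reachability. List the c-components of $S$.
> **Step 2:** While the list contains a set $C$:
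>   **If** $C$ has no greatest element, return "not ranked".
>   **Else** take a greatest $i$ and replace $C$ by the c-components of $C\setminus\{i\}$.
> **Step 3:** Return "ranked".
>
> Figure 1: A procedure for testing the criterion.

For example, write $\leftrightarrow$ for a hidden common parent.

- In the chain $Z\to X_1\to\cdots\to X_k$ with any confounding, $\{X_1,\dots,X_k\}$ is totally ranked.
- In the Verma graph $V_1\to V_2\to V_3\to V_4$ with $V_2\leftrightarrow V_4$, the set $\{V_2,V_4\}$ is not ranked.
- In $Z_1\to A\leftrightarrow B\leftrightarrow C\leftarrow Z_2$ with $Z_1\to B\leftarrow Z_2$, the set $\{A,B,C\}$ is ranked but not totally ranked.

### 3.2 Upper Bounds on the Gap

A *class* is an equivalence class of $\preceq$, and $m\le|S|$ denotes the number of classes. For a class $c$, let $D_c$ be the common value of $D_i$ for $i\in c$. A *down-set* is a union, possibly empty, of sets $D_c$.

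The next lemma builds a mixture from numerical data. It adapts the tree rounding of [Garg *et al.*, 2000], and settles conflicts by a random choice, as in contention resolution [Feige and Vondrák, 2006]. Rounding was used for a similar purpose in channel coding in [Barman and Fawzi, 2018].

**Lemma 4** *For each class $c$ let $r_c:Dm(\bar D_c)\to[0,1]$, and for each down-set $D$ put $W[D]=\prod_{c\subseteq D}r_c$. Suppose that*

$$\Phi_{D_c,B}\,W[D_c]\le W[B] \tag{8}$$

*for every class $c$ and every down-set $B\subsetneq D_c$. Then $\rho(W[S])\le16\,m^m$. If $S$ is totally ranked, then $\rho(W[S])\le4^m$.*

**Proof:** Fix $\delta\in(0,1]$. For each class $c$ and each $a\in Dm(\bar D_c)$, toss an independent coin $\xi_c(a)$ that equals 1 with probability $\delta r_c(a)$. Call $a$ *$c$-live* if $\xi_b(a_{\bar D_b})=1$ for all classes $b\subseteq D_c$.

Given the coins, make the following choices independently. For each $c$ and each $z\in Dm(In(D_c))$, let $\sigma_c(z)$ be uniform among the $c$-live configurations that extend $z$. If there are none, let it be arbitrary. For $i\in c$, let $f_i(pa_i)$ be coordinate $i$ of $\sigma_c(z)$, where $z$ is the restriction of $pa_i$. This is possible because $In(D_c)\subseteq Pa(i)$. Choose $f_i$ arbitrarily outside $S$, and let $Q'=\mathbb E\,Q_f$.

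Fix $v$ with $W[S](v)>0$. Let $\mathcal E$ be the event that $\xi_c(v_{\bar D_c})=1$ for all $c$. Its probability is $\delta^mW[S](v)$. Call $a\in Dm(\bar D_c)$ a *rival* at $c$ if it extends $v_{In(D_c)}$ and differs from $v_{\bar D_c}$. Let $N_c$ be the number of $c$-live rivals.

If $\sigma_c(v_{In(D_c)})=v_{\bar D_c}$ for all $c$, then $Q_f[S](v)=1$. Therefore

$$Q'[S](v)\ \ge\ \Pr(\mathcal E)\ \mathbb E\Big[\prod_c\frac1{1+N_c}\,\Big|\,\mathcal E\Big]\ \ge\ \delta^mW[S](v)\prod_c\frac1{1+\mathbb E[N_c\mid\mathcal E]}. \tag{9}$$

The last step is Jensen's inequality for the convex function $\exp(-\sum_c\log(1+N_c))$.

For a rival $a$ at $c$, let $B(a)$ be the union of the classes $b\subseteq D_c$ such that $a$ and $v$ agree on $\bar D_b$. It is a down-set properly contained in $D_c$. Fix such a down-set $B$, and let $h(B)\ge1$ be the number of classes in $D_c\setminus B$.

If $B(a)=B$, then $a$ agrees with $v$ on $In(D_c)\cup\bar B$. Its coins for the classes in $B$ are fixed by $\mathcal E$, and its other coins are independent of $\mathcal E$. Hence

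$$\Pr(a\text{ is $c$-live}\mid\mathcal E)=\prod_{b\subseteq D_c\setminus B}\delta r_b(a)=\delta^{h(B)}\,\frac{W[D_c](a)}{W[B](v)}.$$

These rivals vary only on $D_c\setminus\bar B$. By (8), their probabilities sum to at most $\delta^{h(B)}$. Since $B$ never contains $c$, we obtain

$$\mathbb E[N_c\mid\mathcal E]\le\sum_B\delta^{h(B)}\le\delta(1+\delta)^{m-1}. \tag{10}$$

Take $\delta=1/m$. Then (10) is at most $e/m$, and $(1+e/m)^m\le e^e<16$. So (9) gives $W[S]\le16\,m^mQ'[S]$.

If $S$ is totally ranked, each value of $h(B)$ occurs at most once. With $\delta=1/2$, the middle expression in (10) is at most 1, and (9) gives $W[S]\le4^mQ'[S]$. ■

The criterion is what allows an admissible family to be put in the product form of Lemma 4.

**Lemma 5** *Let $S$ be ranked and $Q$ admissible. Put $r_c=Q[D_c]/Q[D_c\setminus c]$, with $0/0=0$. Then $r_c$ maps $Dm(\bar D_c)$ to $[0,1]$, and $Q[D]=\prod_{c\subseteq D}r_c$ for every down-set $D$.*

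**Proof:** The first claim follows from (K1) and (7). For the second we use induction on $|D|$, the empty set being trivial.

Let $c$ be a maximal class in $D$, and let $E$ be the union of the c-components of $D$ that meet $c$. Each of these components has a greatest element, which lies in $c$ by maximality. Thus $c\subseteq E\subseteq D_c$.

By (K3), $Q[A]=Q[A\cap E]\,Q[A\setminus E]$ for every $A\subseteq D$. Applying this to each of the four factors below gives

$$Q[D]\,Q[D_c\setminus c]=Q[D\setminus c]\,Q[D_c].$$

So $Q[D]=r_c\,Q[D\setminus c]$ wherever $Q[D_c\setminus c]>0$. Elsewhere $r_c=0$, and $Q[D]=0$ by (7). Since $D\setminus c$ is a down-set, the induction is complete. ■

### 3.3 Lower Bounds on the Gap

We need a way to produce admissible families.

**Lemma 6** *For each $v$, let $R^v$ be a random element of $Dm(V)$. Suppose that, for every $A$, the law of $R^v_A$ depends only on $v_{Pa(A)}$, and its restrictions to the c-components of $A$ are independent. Then $Q[A](v)=\Pr(R^v_A=v_A)$ is admissible.*

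**Proof:** (K1) and (K3) are immediate. If $k\in A$ has no child in $A$, then the law of $R^v_A$ does not depend on $v_k$, so $\sum_{v_k}Q[A]=Q[A\setminus\{k\}]$. Removing the members of $A\setminus B$ in reverse topological order gives (K2). The left side of (4) is the probability that $\{k\in T:R^v_k=v_k\}=A$. ■

Next we place a two-party communication problem inside $G$. Let $i,j\in S$ be incomparable. By acyclicity we may name them so that $j\notin Pa(i)$. Let $C$ be a set with

$$i,j\in C,\qquad C\setminus\{j\}\subseteq D_i,\qquad C\setminus\{i\}\subseteq D_j. \tag{11}$$

Lemma 3 gives a path $\Pi_1$ to a parent of $i$ that avoids $\bar D_j$, and a path $\Pi_2$ to a parent of $j$ that avoids $\bar D_i$. Both paths avoid $C$, by (11) and acyclicity. They may meet each other.

Given finite sets $\mathcal X$, $\mathcal Y$ and $\Lambda$, choose the domains as follows. Each vertex of $\Pi_1$ has a coordinate in $\mathcal X$, and each vertex of $\Pi_2$ has a coordinate in $\mathcal Y$. A vertex on both paths has both coordinates. Each member of $C$ has domain $\Lambda$, and all other variables have one state. (Adding states that are never used would not affect the arguments.)

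For $a\in\Lambda^C$, let $v(x,y,a)$ be the configuration with $x$ all along $\Pi_1$, with $y$ all along $\Pi_2$, and with $a$ on $C$.

**Lemma 7** *For every deterministic model $f$ there are functions $F$ and $H$ such that $Q_f[S](v(x,y,a))=1$ implies*

$$a_i=F(x),\qquad a_{C\setminus\{i\}}=H(a_i,y).$$

**Proof:** The parents of $C\setminus\{j\}$ lie in $\bar D_i$, which contains neither $j$ nor a vertex of $\Pi_2$. So each of these parents belongs to $C\setminus\{j\}$, or has the value $x$, or is constant. Solving the equations $a_k=f_k(pa_k)$ for $k\in C\setminus\{j\}$ in topological order gives $F$.

The parents of $C\setminus\{i\}$ lie in $\bar D_j$. So each of them belongs to $C$, or has the value $y$, or is constant. Solving the equations for $k\in C\setminus\{i\}$, with $a_i$ given, yields $H$. ■

The family in the next proof is a version of the box of [Popescu and Rohrlich, 1994]. Such boxes were applied to communication problems in [van Dam, 2013, Pawłowski *et al.*, 2009].

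**Lemma 8** *If $S$ is not ranked, then for every integer $d\ge2$ some admissible family has $\rho(Q[S])\ge d/2$.*

**Proof:** Let $C\subseteq S$ be a minimal c-connected set with no greatest element. Let $i\ne j$ be leaves of a spanning tree of its links. By minimality, $C\setminus\{i\}$ and $C\setminus\{j\}$ have greatest elements $g$ and $g'$. If $g\ne j$, then $g\preceq g'$, which makes $g'$ greatest in $C$. So $g=j$, and likewise $g'=i$. Thus (11) holds. Moreover $i$ and $j$ are incomparable, since otherwise one of them would be greatest in $C$.

Use the domains above with $\Lambda=\mathbb Z_d$, $\mathcal Y=\{1,\dots,d^2\}$ and $\mathcal X=\mathbb Z_d^{\mathcal Y}$. Define $R^v$ by the following independent choices.

- For $k\notin S$, $R^v_k$ is uniform on its domain.
- For a path vertex $k\in S$, each coordinate of $R^v_k$ copies the value that $v$ gives that coordinate at the preceding vertex of the corresponding path.
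- $R^v_C$ is uniform subject to $\sum_{k\in C}R^v_k=x_y$, where $x$ and $y$ are read from $v$ at the last vertices of $\Pi_1$ and $\Pi_2$.

The remaining variables have one state. Every proper subfamily of $R^v_C$ is uniform, and $C$ lies in one c-component of any set that contains it. So Lemma 6 gives an admissible family $Q$.

Put $\mu=1/(|\mathcal X||\mathcal Y|)$ and

$$\langle w,q\rangle=\mu\sum_{x,y}\ \sum_{a:\ \sum_ka_k=x_y}q(v(x,y,a)). \tag{12}$$

Then $\langle w,Q[S]\rangle=1$.

Now take a deterministic model. Let $H^+(t,y)$ be the sum of the coordinates of $H(t,y)$ in Lemma 7. Let $\phi_t(x)$ be the fraction of $y\in\mathcal Y$ with $t+H^+(t,y)=x_y$. For uniform $x$, this is an average of $d^2$ independent indicators of mean $1/d$, so its variance is at most $d^{-3}$. Therefore

$$\langle w,Q_f[S]\rangle\le\mathbb E\max_{t\in\mathbb Z_d}\phi_t\le\frac1d+\Big(\sum_t\operatorname{Var}\phi_t\Big)^{1/2}\le\frac2d. \tag{13}$$

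So $\beta(w)\le2/d$. ■

### 3.4 The Criterion

**Theorem 1** *Let $G$ be any semi-Markovian graph.*

(i) *The gap $\gamma(\mathcal A)$ is finite if and only if every $S\in\mathcal A$ is ranked.*

(ii) *A ranked set with $m$ classes has $\gamma(S)\le16\,m^m$. If it is totally ranked, then $\gamma(S)\le4^m$.*

(iii) *The gap for the set of all interventional distributions is finite if and only if every c-connected set $C$ has a member $i$ with $In(C)\subseteq Pa(i)$. It is then at most $16(n+1)^n$.*

**Proof:** For a ranked set and an admissible family, the functions $r_c$ of Lemma 5 give $W[D]=Q[D]$. Condition (8) holds by Lemma 2, so Lemma 4 proves (ii). Part (i) follows from (ii), Lemma 8 and (5).

For (iii), suppose first that every set is ranked. Taking $S=C$ gives a member $i$ with $D_i=C$, so $In(C)\subseteq Pa(i)$. Conversely, if $i\in C$ and $In(C)\subseteq Pa(i)$, then $C\subseteq D_i$ for every $S\supseteq C$. So the stated condition makes every set ranked. The bound follows from (5) and $\sum_{S\subseteq V}n^{|S|}=(n+1)^n$. ■

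The exponential growth in (ii) is unavoidable, even for totally ranked sets. Take $k$ instrumental graphs $Z_l\to X_l\to Y_l$ with $X_l\leftrightarrow Y_l$. Add edges from $Z_l$ to $X_{l'}$ and $Y_{l'}$ whenever $l<l'$. The set $S$ of all $X_l$ and $Y_l$ is totally ranked, with $Y_1\preceq X_1\preceq Y_2\preceq\cdots$.

Let $X_l$ and $Y_l$ be bits, and let $Z_l$ range over the four functions $\{0,1\}\to\{0,1\}$. In Lemma 6, take $R^v$ uniform subject to

$$R^v_{X_l}+R^v_{Y_l}=x_l+z_l(x_l)\pmod 2\qquad\text{for all }l.$$

Then $Q[S]$ gives probability one to the event that $y_l=z_l(x_l)$ for all $l$. In a deterministic model with $z_1,\dots,z_{l-1}$ fixed, the first $l-1$ equations are decided and $Y_l$ is a fixed function of $X_l$. A uniform $z_l$ differs from this function at both arguments with probability $1/4$. So the event has average probability at most $(3/4)^k$, and

$$\gamma(S)\ge(4/3)^{|S|/2}.$$

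The case $k=1$ is a known inequality [Poderini *et al.*, 2019, Eq. (20)].

One might hope to repair an infinite gap by adding more inequalities. The next result shows that this cannot be done efficiently.

**Theorem 2** *Fix $G$ and $S$. Consider computing $\beta(w)$, given the domains and a nonnegative rational table $w$. If $S$ is totally ranked, $\beta(w)$ can be approximated within a factor $4^m$ in polynomial time. Otherwise, approximating it within any constant factor is NP-hard.*

The proof is in the Appendix. A set that is not ranked is not totally ranked. For such a set, unless P = NP, no valid system of constraints over which linear functions can be maximized in polynomial time has a finite gap.

## 4 Inequality Constraints on a Single Interventional Distribution

Admissibility refers to all the functions $Q[A]$, most of which will not have been measured. We now eliminate all of them except $Q[S]$. For a chain $S=A_0\supsetneq A_1\supsetneq\cdots\supsetneq A_r=\emptyset$, repeated use of (7) gives

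$$\Phi_{A_{r-1},A_r}\cdots\Phi_{A_0,A_1}\,Q[S]\le1. \tag{14}$$

We call these the *iterated instrumental inequalities*. Let $\theta(q)$ be the largest left side of (14), over all chains, with $q$ in place of $Q[S]$.

A chain with one intermediate set gives an inequality of the kind found in [Kang and Tian, 2006, Section 4.2] and [Evans, 2012]. For instance, $\{X,Y\}\supset\{Y\}\supset\emptyset$ gives (1).

Longer chains can be stronger by an unbounded factor. Consider $Z\to X_1\to X_2\to X_3\to X_4$, with a hidden parent of $S=\{X_1,\dots,X_4\}$. The chain $S\supset\{X_2,X_3,X_4\}\supset\{X_4\}\supset\emptyset$ gives

$$\max_{x_3}\sum_{x_4}\max_{x_1}\sum_{x_2}\max_z\,P(x_1,x_2,x_3,x_4\mid z)\le1. \tag{15}$$

Let $Z=(Z_1,Z_2)$ range over $\{1,\dots,N\}^2$, let $J$ be uniform on $\{1,\dots,N\}$ and independent of $Z$, and put

$$X_1=(J,Z_1),\qquad X_2=Z,\qquad X_3=J,\qquad X_4=Z_1.$$

The left side of (15) equals $N$. Yet the inequality of every chain $S\supset B\supset\emptyset$ holds. If $X_1\in B$, its left side is a maximum of probabilities. If the first member of $B$ is $X_l$ with $l\ge2$, its left side is at most

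$$\max_{x_{l-1}}\sum_{x_l,\dots,x_4}\max_zP(x_{l-1},\dots,x_4\mid z).$$

This sum has $N$ nonzero terms, each equal to $1/N$.

For totally ranked sets, the iterated inequalities estimate the worst violation of any linear inequality.

**Theorem 3** *For every $S$ and every nonnegative $q$, we have $\theta(q)\le\rho(q)$. If $S$ is totally ranked with $m$ classes, then*

$$\theta(q)\le\rho(q)\le8^m\,\theta(q). \tag{16}$$

**Proof:** Mixtures satisfy (14) by Lemma 2. So $q\le\lambda Q'[S]$ implies $\theta(q)\le\lambda$, which proves the first claim.

For the upper bound assume $q\ne0$. List the down-sets as $S=B_1\supsetneq\cdots\supsetneq B_{m+1}=\emptyset$, and define

$$q_1=q,\qquad q_l=\sum_{k<l}\Phi_{B_k,B_l}\,q_k\quad(2\le l\le m+1).$$

Pointwise, $q_k\le\Phi_{B_k,B_{k+1}}q_k\le q_{k+1}$, and $q_{m+1}$ is a positive constant. By subadditivity, this constant is at most the sum of the left sides of (14), evaluated at $q$, over the $2^{m-1}$ chains of down-sets. Hence $q_{m+1}\le2^{m-1}\theta(q)$.

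Give the class $B_k\setminus B_{k+1}$ the function $r_k=q_k/q_{k+1}$, with $0/0=0$. Then $W[B_k]=q_k/q_{m+1}$, and (8) holds by the definition of $q_l$. Lemma 4 gives $\rho(q)\le4^mq_{m+1}\le8^m\theta(q)$. ■

### 4.1 Exact Completeness for Interfering Units

Because the constant in (16) does not depend on the domains, it disappears in a limit. Let $q^{\otimes N}$ describe $N$ independent units, so that each variable is now a vector with $N$ entries.

**Corollary 1** *If $S$ is totally ranked, then*

$$\lim_{N\to\infty}\rho(q^{\otimes N})^{1/N}=\theta(q).$$

*Moreover, $\rho(q^{\otimes N})$ is bounded in $N$ if and only if $q$ satisfies all the inequalities (14).*

**Proof:** Sums and maxima factor over tensor products of nonnegative functions. So $\theta(q^{\otimes N})=\theta(q)^N$, and (16) applies. ■

Suppose the graph is asserted only for the vectors, so that one unit's treatment may affect another unit's outcome. Consider a test that chooses one intervention on $V\setminus S$, possibly at random, and observes $S$ on the $N$ units. Its rejection probability is a nonnegative linear function of $Q[S]$, and every such function is proportional to the rejection probability of some test.

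If $q$ satisfies (14), a test of level $\alpha$ therefore has power at most $8^m\alpha$ against $q^{\otimes N}$, however large $N$ is. If $q$ violates (14), the best ratio of power to level grows exponentially in $N$.

### 4.2 Nonexperimental Distributions and Distance to the Model

The nonexperimental distribution is $P(v)=Q[V]$. Its constraints are generally nonlinear, and we reach them through the factors $Q[T]$ in (K3). In the next theorem, each c-component $T$ carries its own preorder, obtained by putting $T$ in place of $S$ in Section 3.1.

**Theorem 4** *Let $S\subseteq V$. Suppose that each c-component of $S$ is a single variable or has a hidden parent common to all its members.*

(i) *If every c-component of $S$ is ranked, then for every admissible $Q$ there is a model of $G$ with $Q'[S]\ge4^{-|S|}Q[S]$. In particular, the two are within total variation distance $1-4^{-|S|}$ under every intervention on $V\setminus S$.*

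(ii) *Otherwise, for every $\varepsilon>0$ there is an admissible $Q$ such that every model of $G$ is at distance at least $1-\varepsilon$ from $Q[S]$ under some intervention on $V\setminus S$. This part needs no assumption on the hidden parents.*

**Proof:** (i) Each c-component $T$ is totally ranked. By Theorem 1 and (3), some mixture has $Q'[T]\ge4^{-|T|}Q[T]$. Let the common hidden parent of $T$ select the functions $(f_i)_{i\in T}$ according to this mixture. A single variable uses its own stochastic mechanism instead. The selections for different components are independent, so the bounds multiply.

(ii) Let $T$ be a c-component that is not ranked. Take $Q$, $w$ and $\mu$ from the proof of Lemma 8 applied to $T$, and put $\nu=1/|Dm(V\setminus S)|$. The variables outside $T$ are uniform, so $\nu Q[S]=\mu Q[T]$. The support of $Q[T]$ consists of the configurations that appear in (12).

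Any model has $Q'[S]=Q'[T]\,Q'[S\setminus T]$. Using $\min(s,t)\le\sqrt{st}$ and then the Cauchy–Schwarz inequality,

$$\begin{aligned}\nu\sum_v\min(Q[S],Q'[S])&\le\sum_{v:\,Q[T]>0}\sqrt{\mu Q'[T]}\ \sqrt{\nu\,Q[T]\,Q'[S\setminus T]}\\&\le\langle w,Q'[T]\rangle^{1/2}\Big(\nu\sum_vQ[T]\,Q'[S\setminus T]\Big)^{1/2}.\end{aligned}$$

The last bracket equals 1: sum out $S$ in reverse topological order, using (K1) and (K2) for both families. By (13), the total variation distance, averaged over interventions, is at least $1-\sqrt{2/d}$. ■

For $S=V$, this classifies the graphs with one hidden variable per c-component. If all c-components are ranked, admissibility keeps $P(v)$ uniformly away from the maximal distance to the model. If one is not, as in the Verma graph, an admissible $P(v)$ can be almost disjoint from every distribution in the model.

In the first case it is enough to check closed-form conditions. Suppose $P=\prod_Tq_T$, where each $q_T$ is a nonnegative function of $v_{\bar T}$ that satisfies (14). The proof of (i), with Theorem 3 in place of Theorem 1, gives a model with $P'\ge8^{-n}P$.

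## 5 Conclusion

We have determined when the Kang–Tian constraints imply all linear inequalities up to a factor independent of the number of states: the sets that are observed must be ranked. When they are not, no efficiently optimizable system has this property unless P = NP. For totally ranked sets, finitely many closed-form expressions estimate the worst violation within a constant factor and give its exact growth rate over independent units.

Two questions remain. For ranked sets that are not totally ranked, the worst gap lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. Also, when a c-component has several independent hidden variables, a mixture need not be a model, so our upper bounds there concern linear inequalities only. A criterion for the nonlinear constraints of such graphs is left open.

## Appendix: Proof of Theorem 2

Let $S$ be totally ranked. For a fixed graph, (K1) and (7) form a linear system of polynomial size, and every mixture satisfies it. For any solution $Q$, the ratios $r_c=Q[D_c]/Q[D_c\setminus c]$ lie in $[0,1]$, and their products telescope to $W[D]=Q[D]$. By Lemma 4, the maximum of $\langle w,Q[S]\rangle$ over the system lies between $\beta(w)$ and $4^m\beta(w)$.

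For hardness we use the following form of the PCP and parallel repetition theorems [Arora *et al.*, 1998, Raz, 1998].

> For every $\eta>0$ there is an integer $L$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\pi_{gg'}:\mathbb Z_L\to\mathbb Z_L$ on each edge $(g,g')$. A labeling of the vertices by $\mathbb Z_L$ satisfies an edge if $\pi_{gg'}$ sends the label of $g$ to the label of $g'$. The task is to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\eta$.

Fix an integer $h\ge4$, and put $\eta=h^{-3}$, $K=2h^2$ and $\Lambda=\mathbb Z_L^K$.

**Step 1: Smoothing.** This step is the dummy-question construction of [Khot, 2002]. Draw $K$ independent uniform edges $(g_l,g'_l)$ and an independent uniform index $t\le K$. Put

$$\mathbf g=(g_1,\dots,g_K),\qquad y=(t;\,g_1,\dots,g_{t-1},g'_t,g_{t+1},\dots,g_K).$$

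Let $\pi_{\mathbf gy}:\Lambda\to\Lambda$ apply $\pi_{g_tg'_t}$ in coordinate $t$ and the identity elsewhere.

In a satisfiable instance, there are functions $F_0$ and $H_0$ with $\pi_{\mathbf gy}(F_0(\mathbf g))=H_0(y)$ always. In an instance of the other kind, any two functions satisfy this equation with probability at most $\eta$, as one sees by fixing $t$ and the other $K-1$ edges. Also, for distinct $\ell,\ell'\in\Lambda$,

$$\Pr\big(\pi_{\mathbf gy}(\ell)=\pi_{\mathbf gy}(\ell')\mid\mathbf g\big)\le1/K, \tag{17}$$

because a coordinate in which they differ is preserved unless it is coordinate $t$.

**Step 2: Embedding.** Draw an independent uniform shift $s\in\Lambda$, and put $x=(\mathbf g,s)$. The shift will prevent a message from $i$ to $j$ from being useful.

Let $i,j\in S$ be incomparable with $j\notin Pa(i)$. Use the domains of Section 3.3 with $C=\{i,j\}$, and with $\mathcal X$ and $\mathcal Y$ the ranges of $x$ and $y$. Define

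$$w(v(x,y,a))=\Pr(x,y)\qquad\text{if }\Pr(x,y)>0\text{ and }\pi_{\mathbf gy}(a_i+s)=a_j,$$

and let $w=0$ elsewhere. For fixed $G$ and $h$, this table can be computed in polynomial time.

In a satisfiable instance, copy $x$ and $y$ along the paths, and let $a_i=F_0(\mathbf g)-s$ and $a_j=H_0(y)$. This gives $\beta(w)\ge1$.

**Step 3: Soundness.** Take an instance of the other kind, and any deterministic model. By Lemma 7,

$$\langle w,Q_f[S]\rangle\le\Pr\big(\pi_{\mathbf gy}(F(x)+s)=H(F(x),y)\big). \tag{18}$$

For $b\in\Lambda$, define the list

$$\Lambda_b(\mathbf g)=\big\{\ell\in\Lambda:\ \Pr\big(\pi_{\mathbf gy}(\ell)=H(b,y)\mid\mathbf g\big)>1/h\big\}.$$

Each list has fewer than $2h$ members. Otherwise, by (17) and Bonferroni's inequality, a union of $2h$ of these events would have conditional probability greater than $2-\binom{2h}2/K>1$.

For fixed $b$, the list is nonempty with probability at most $h\eta$. Otherwise, choosing a member of each nonempty list would give a function of $\mathbf g$ that, together with $H(b,\cdot)$, succeeds with probability greater than $\eta$ in Step 1.

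Since $s$ is uniform and independent of $\mathbf g$, we get

$$\Pr\big(b+s\in\Lambda_b(\mathbf g)\text{ for some }b\big)\le\sum_{b\in\Lambda}\frac{\mathbb E\,|\Lambda_b(\mathbf g)|}{|\Lambda|}\le2h^2\eta=\frac2h.$$

For every $x$ outside this event, the event in (18) has conditional probability at most $1/h$. Hence $\beta(w)\le3/h$.

The values of $\beta(w)$ in the two cases differ by a factor of at least $h/3$, and $h$ is arbitrary. ■
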